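\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\DirFWP}{\mathsf{DirFixWP}}
\newcommand{\FWP}{\mathsf{FixWP}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Fixed Window Parity Games:\\ A Short Proof of $\mathsf{P}$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Window parity objectives strengthen the parity condition with a time bound $\lambda$. Bruy\`ere, Hautem and Randour showed that, with one priority function, deciding the winner is $\mathsf{P}$-complete, and that memory polynomial in $\lambda$ and in the size of the game is sufficient and necessary for both players. Their proof uses a product construction for small $\lambda$, and goes through parity-response objectives and finitary parity games for large $\lambda$. We give a short proof that keeps the product and removes this second part. One lexicographic choice inside the product shows that a window longer than the number of vertices never helps the first player. A single family of graphs gives the memory lower bounds for both players. The only results we import concern safety and co-B\"uchi games.
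\end{abstract}

\section{Introduction}
\label{sec:intro}

\head{Games on graphs.} A reactive system and its environment can be modeled as two players, \Pone{} and \Ptwo{}, who move a token forever along the edges of a finite graph. A controller for the system is then a winning strategy of \Pone{}. In a \emph{parity game}, vertices carry integer priorities, and \Pone{} wins when the least priority that occurs infinitely often is even.

\head{Time bounds.} The parity condition lets \Pone{} postpone good events for as long as he likes. \emph{Fixed window parity} objectives, due to Bruy\`ere, Hautem and Randour~\cite{BHR,BHRfull}, impose a deadline $\lambda$: from each position, the running minimum of the priorities must become even within $\lambda$ positions. The \emph{direct} variant demands this everywhere, and the \emph{undirect} one allows finitely many exceptions. The central result of~\cite{BHR} is that these games are $\mathsf{P}$-complete, with polynomial memory bounds (Theorem~8 there, Theorem~14 in~\cite{BHRfull}). This contrasts with the $\mathsf{PSPACE}$-complete \emph{parity-response} games, where each odd priority has its own deadline~\cite{WZ}.

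\head{Our contributions.} We reprove this theorem in full (Theorem~\ref{thm:main}). It is printed in~\cite{BHR} for $\lambda<|V|$, where $V$ is the set of vertices, and the surrounding text extends its complexity claim to all $\lambda$. We treat all $\lambda$. The multi-dimension results of~\cite{BHR} are outside our scope. The proof has three parts.
\begin{enumerate}
\item We write the product of~\cite{BHR} without auxiliary vertices. Its correctness then takes one paragraph (Lemma~\ref{lem:product}).
\item From that same product we derive that if \Pone{} wins for some $\lambda$, he wins for $\lambda=|V|$ without memory (Lemma~\ref{lem:large}). Thus one algorithm covers every window size.
\item We obtain memory lower bounds linear in $|V|$, for both players and both variants, from one family of graphs and one pigeonhole argument (Example~\ref{ex:memory}).
\end{enumerate}

\begin{table}[ht]
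\centering\small
\begin{tabular}{|l||p{6.1cm}|p{4.3cm}|}
\hline
& Proof in~\cite{BHR,BHRfull} & This paper\\
\hline\hline
Small windows & decomposition lemma, then a product with extra vertices & one lemma on the product\\
\hline
Large windows & comparison with parity-response objectives, passage to bounded variants, then results on finitary parity games~\cite{CHH} & one lemma on the same product\\
\hline
Threshold for ``large'' & $\frac d2\cdot|V|$ & $|V|$, which is optimal\\
\hline
Memory lower bounds & several families of games & one family of graphs\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. Priorities range over $\{0,\dots,d\}$.}
\label{tab:overview}
\end{table}

\head{Comparison.} Table~\ref{tab:overview} compares the two proofs. The product is not new. It comes from~\cite{BHR}, where it was inspired by window mean-payoff games~\cite{CDRR}, and Lemma~\ref{lem:product} is a compressed form of the original argument, including~\cite[Lemma~6]{BHRfull}. The main simplification is Lemma~\ref{lem:large}, which makes parity-response objectives, bounded variants and the finitary parity algorithm unnecessary. Its method is to play at each vertex as in the worst memory state that can occur there. Fijalkow and Zimmermann use this method, under the name of scoring functions, for parity games with costs~\cite[Section~5]{FZ}. The threshold $|V|$ improves the one stated in~\cite{BHR}, although it could also be extracted from the memoryless strategies of~\cite{CHH} by pumping.

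\head{Other related work.} Similar products are used for window parity objectives in Markov decision processes~\cite{BDOR} and timed games~\cite{MRS}. Forcing a player to copy the choice of his opponent is a standard route to memory lower bounds (see~\cite[Example~10]{BHR}), and trading priority against delay also underlies the lower bounds of~\cite{WZ}. Memory bounds for related objectives with deadlines appear in~\cite{CF,DGG}.

\head{Outline.} Section~\ref{sec:prelim} fixes notation and lists the results we import. Section~\ref{sec:objectives} defines the objectives. Section~\ref{sec:onedim} states and proves the theorem.

\section{Preliminaries}
\label{sec:prelim}

\head{Game structures.} A \emph{game structure} $G=(V_1,V_2,E)$ is a finite directed graph on $V=V_1\uplus V_2$ in which every vertex has a successor. Player $\mathcal{P}_i$ owns the vertices of $V_i$. A \emph{play} is an infinite path $v_0v_1\ldots$ of $G$. A \emph{priority function} is a map $p\colon V\to\{0,\dots,d\}$. As in~\cite{BHR}, we take $d$ even and $d\le|V|+1$, and we may assume $d\geq 2$.

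\head{Strategies and objectives.} A \emph{strategy} of $\mathcal{P}_i$ chooses a successor after each finite path that ends in $V_i$. It has \emph{size} at most $m$ if it is implemented by a deterministic machine with $m$ memory states, in which both the move and the next state depend only on the current state and the current vertex. For $m=1$ it is \emph{memoryless}. An \emph{objective} $\Omega$ is a set of plays. A strategy of \Pone{} (resp.~\Ptwo{}) is \emph{winning} from $v_0$ if all plays from $v_0$ consistent with it lie inside (resp.~outside) $\Omega$.

\head{Classical objectives.} Given a set of forbidden vertices, the \emph{safety} objective consists of the plays that never visit it, and the \emph{co-B\"uchi} objective of the plays that visit it finitely often. We use three facts.
\begin{enumerate}
\item[(F1)] For both objectives, from each vertex one of the players has a memoryless winning strategy~\cite{GTW}.
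\item[(F2)] The winner can be decided in time $\mathcal{O}(|V|+|E|)$ for safety~\cite{GTW}, and in time $\mathcal{O}(|V|^2)$ for co-B\"uchi~\cite{CH}.
\item[(F3)] Deciding the winner of a safety game is $\mathsf{P}$-hard under logspace reductions~\cite{Immerman}.
\end{enumerate}
All three are also used in~\cite{BHR}.

\section{Window parity objectives}
\label{sec:objectives}

\begin{definition}
\label{def:obj}
Let $\lambda\ge1$ and let $v_0v_1\ldots$ be a play. Its \emph{window at position $j$} is the path $v_j\ldots v_{j+\lambda-1}$. The window is \emph{good} if $\min_{j\le s\le t}p(v_s)$ is even for some $t$ with $j\le t<j+\lambda$, and \emph{bad} otherwise. The objective $\DirFWP(\lambda,p)$ (resp.~$\FWP(\lambda,p)$) consists of the plays that have a bad window at no position (resp.~at finitely many positions).
\end{definition}

The definition in~\cite{BHR} also asks that the minimum be attained at $t$. This is equivalent, since $t$ can be moved back to a position of the minimum.

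Both objectives grow with $\lambda$. Both also imply the parity condition. Indeed, if the least priority seen infinitely often is odd, then every sufficiently late occurrence of it starts a bad window.

\begin{example}
\label{ex:cycle}
Let $G$ be a cycle with priorities $1,\dots,1,0$. The window that starts just after the $0$ must span the whole cycle to be good. So in both variants \Pone{} wins exactly when $\lambda\ge|V|$.\hfill$\triangleleft$
\end{example}

\section{One-dimension games}
\label{sec:onedim}

\head{Overview.} We state the theorem, then prove the upper bounds, and finally the lower bounds.

\begin{theorem}
\label{thm:main}
Let $G$ be a game structure, $v_0$ a vertex, $p\colon V\to\{0,\dots,d\}$ a priority function, and $\lambda\ge1$ an integer written in binary. Let $\Omega$ be $\DirFWP(\lambda,p)$ (resp.~$\FWP(\lambda,p)$), and put $\mu=\min(\lambda,|V|)$.
\begin{enumerate}
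\item Deciding the winner from $v_0$ is $\mathsf{P}$-complete. It can be done in time $\mathcal{O}((|V|+|E|)\cdot d\cdot\mu)$ (resp.~$\mathcal{O}(|V|^2\cdot d^2\cdot\mu^2)$).
\item The winner has a winning strategy of size at most $1+\frac d2(\lambda-1)$.
\item For each $k\ge1$ and each player, there is such a game with $|V|=4k+1$, $d=2k$ and $\lambda=k+3<|V|$ that this player wins, but only with strategies of size at least $k$.
\end{enumerate}
\end{theorem}

The bound in Item~2 is polynomial in $|V|$ whenever $\lambda$ is, and in particular in the range $\lambda<|V|$ of~\cite[Theorem~8]{BHR}.

\head{Algorithm and upper bounds on memory.} We follow one window at a time, storing its minimum $c$ so far and the number $l$ of vertices already read. Let
\[
Q=\{(d,0)\}\cup\{(c,l)\mid c\in\{1,3,\dots,d-1\},\ 1\le l<\lambda\},
\qquad\text{so that}\quad |Q|=1+\tfrac d2(\lambda-1).
\]
The product $G_\lambda$ has vertex set $V\times Q$. A vertex $(v,c,l)$ lies \emph{above} $v$ and has the same owner as $v$. With $m=\min(c,p(v))$, we call it
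\begin{itemize}
\item \emph{closing} if $m$ is even,
\item an \emph{alarm} if $m$ is odd and $l=\lambda-1$,
\item \emph{waiting} otherwise.
\end{itemize}
For each $(v,v')\in E$, it has an edge to $(v',m,l+1)$ if it is waiting, and to $(v',d,0)$ if it is not. Since $c$ is either odd or equal to $d$,
\begin{equation}
\label{eq:closing}
\text{at a closing vertex $(v,c,l)$, the priority $p(v)$ is even and $p(v)\le c$.}
\end{equation}
Each play of $G$ from $v_0$ has a unique \emph{lift} to a play of $G_\lambda$ from $(v_0,d,0)$.

\begin{lemma}
\label{lem:product}
A play belongs to $\DirFWP(\lambda,p)$ (resp.~$\FWP(\lambda,p)$) if and only if its lift visits alarms never (resp.~finitely often).
\end{lemma}

\begin{proof}
Cut the play after each position at which the lift is not waiting. The pieces have at most $\lambda$ positions, and $m$ is the running minimum within each piece. A piece that ends in an alarm is a bad window. If a piece ends in a closing vertex, then by~\eqref{eq:closing} its last priority is even and minimal in the piece, so every window starting in it is good. Hence a bad window starts in a piece if and only if that piece ends in an alarm.
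\end{proof}

So our game is equivalent to the safety (resp.~co-B\"uchi) game on $G_\lambda$ in which alarms are forbidden. By~(F1) its winner has a memoryless strategy, which is a strategy on $G$ with memory $Q$. This proves Item~2. As $G_\lambda$ has $|V||Q|$ vertices and $|E||Q|$ edges, (F2) gives the time bounds of Item~1 with $\lambda$ in place of $\mu$.

\head{Large windows.} It remains to see that $\lambda$ may be replaced by $\mu$. Since the objectives grow with $\lambda$, this follows from the next lemma. By Example~\ref{ex:cycle}, the value $|V|$ in it cannot be lowered.

\begin{lemma}
\label{lem:large}
If \Pone{} wins $\DirFWP(\lambda,p)$ (resp.~$\FWP(\lambda,p)$) from $v_0$ for some $\lambda$, then he has a memoryless strategy that wins $\DirFWP(|V|,p)$ (resp.~$\FWP(|V|,p)$) from $v_0$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a memoryless winning strategy in $G_\lambda$ from $(v_0,d,0)$. Let $H$ be the subgraph formed by the plays from this vertex that are consistent with $\sigma$. No alarm lies on a cycle of $H$, since \Ptwo{} could repeat that cycle forever. So the largest number $r(x)$ of alarms on a path of $H$ starting at $x$ is finite, and it is $0$ in the direct case. Give each vertex $x=(v,c,l)$ of $H$ the key
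\[
\key(x)=(r(x),\,c,\,-l),
\]
and order keys lexicographically. If $H$ has vertices above $v$, let $\hat v$ be the one with the least key. The new strategy moves from $v\in V_1$ to the vertex below $\sigma(\hat v)$, and arbitrarily if $\hat v$ is undefined.

Let $v_0v_1\ldots$ be consistent with this strategy. By induction, each $\hat v_j$ is defined and has a successor $y_j$ in $H$ above $v_{j+1}$, so that $\key(\hat v_{j+1})\le\key(y_j)$. Write $\key(\hat v_j)=(r_j,c_j,-l_j)$. Then $r_{j+1}\le r(y_j)\le r_j$, and the second inequality is strict if $\hat v_j$ is an alarm. Hence from some position $i$ on, with $i=0$ in the direct case, these are equalities and no $\hat v_j$ is an alarm. For $s\ge i$ with $\hat v_s$ waiting, we therefore have
\begin{equation}
\label{eq:descent}
(c_{s+1},-l_{s+1})\ \le\ \bigl(\min(c_s,p(v_s)),\,-l_s-1\bigr)\ <\ (c_s,-l_s).
\end{equation}

Fix $j\ge i$. The pair $(c_s,-l_s)$ depends only on the vertex $v_s$, so no vertex repeats while this pair strictly decreases. Thus there is a first $t\ge j$ with $\hat v_t$ closing, and $v_j,\dots,v_t$ are distinct, whence $t<j+|V|$. By~\eqref{eq:closing} and~\eqref{eq:descent}, $p(v_t)$ is even and $p(v_t)\le c_t\le c_{s+1}\le p(v_s)$ for all $j\le s<t$. So the window of size $|V|$ at position $j$ is good.
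\end{proof}

\head{Lower bound on complexity.} Take a safety game, and replace the outgoing edges of each forbidden vertex by a self-loop. This does not change the winner. Give priority $1$ to the forbidden vertices and $0$ to the others. A safe play sees only priority $0$, and any other play eventually sees only priority $1$. So for every $\lambda$, both window objectives coincide with the safety objective. With~(F3), this completes Item~1.

\head{Lower bounds on memory.} In the following games, a player has to leave a corridor by the exit that matches the entry chosen by his opponent.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,every node/.style={draw,circle,inner sep=0pt,minimum size=7mm,font=\small}]
\node (z6) at (0,0) {$z_6$};
\node (z5) at (1.6,0) {$z_5$};
\node (z4) at (3.2,0) {$z_4$};
\node (z3) at (4.8,0) {$z_3$};
\node (z2) at (6.4,0) {$z_2$};
\node (z1) at (8,0) {$z_1$};
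\node (a3) at (0,-1.2) {$a_3$};
\node (a2) at (1.6,-1.2) {$a_2$};
\node (a1) at (3.2,-1.2) {$a_1$};
\node (b3) at (4.8,-1.2) {$b_3$};
\node (b2) at (6.4,-1.2) {$b_2$};
\node (b1) at (8,-1.2) {$b_1$};
\node[rectangle] (o) at (4,-2.9) {$o$};
\foreach \s/\t in {z6/z5,z5/z4,z4/z3,z3/z2,z2/z1,a3/z6,a2/z5,a1/z4,z3/b3,z2/b2,z1/b1,o/a1,o/a2,o/a3,b1/o,b2/o,b3/o}
  \draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{The graph of Example~\ref{ex:memory} for $k=3$. Circles belong to the driver and the square to his opponent.}
\label{fig:corridor}
\end{figure}

\begin{example}
\label{ex:memory}
Take a path $z_{2k}\to\dots\to z_1$, an initial vertex $o$, and for $1\le i\le k$ the paths $o\to a_i\to z_{k+i}$ and $z_i\to b_i\to o$ (Figure~\ref{fig:corridor}). One player, the \emph{driver}, owns every vertex except $o$. A play is a sequence of \emph{rounds}
\[
o\;a_i\;z_{k+i}\ldots z_j\;b_j ,
\]
in which the opponent picks the entry $i$ and the driver picks the exit $j$. A round is \emph{matched} if $j=i$. Let $\lambda=k+3$, the number of vertices in $a_i\,z_{k+i}\ldots z_i\,b_i$. Set $p(a_i)=2i-1$. All other priorities are even, and equal to $2k$ unless specified below. Only the windows starting at the vertices $a_i$ can thus be bad.

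\smallskip
\emph{If the driver is \Pone{}}, set $p(b_h)=2h-2$ for all $h$. In a matched round, the window at $a_i$ ends in $b_i$ and is good. Conversely, a good window at $a_i$ must contain some $b_h$ with $h\le i$. Every path from $a_i$ to $b_h$ contains the $\lambda+i-h$ vertices $a_i,z_{k+i},\dots,z_h,b_h$. It fits in the window only if $h=i$ and it contains nothing else. So the window is good exactly when the round is matched.

\smallskip
\emph{If the driver is \Ptwo{}}, set $p(o)=0$ and $p(z_h)=2h$ for $h\le k$. If $j>i$, the window at $a_i$ contains $o$ and is good. If $j<i$, it ends in $z_{i-1}$, of priority $2i-2$, and is good. If $j=i$, its running minimum stays at $2i-1$. So the window is bad exactly when the round is matched.

\smallskip
In either game and for either variant, the driver therefore wins by matching every round, and loses if he matches none. Suppose that his strategy has fewer than $k$ states. Whatever his state at the start of a round, two different entries lead to the same state at $z_k$, and hence to the same exit. One of these two entries is not matched. His opponent can pick such an entry in every round, and so defeats the strategy.\hfill$\triangleleft$
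\end{example}

This proves Item~3 and completes the proof of Theorem~\ref{thm:main}.

\end{document}
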